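# The Overparameterization Exponent of Input-Convex Networks Trained from Small Initialization or with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-convex neural networks (ICNNs) admit closed-form robustness certificates and can represent every finite convexly separable dataset. Yet gradient training has been observed to stop far short of fitting such data. We study how much overparameterization gradient training needs.

Our hard instance has $N$ random points on each of two concentric spheres, with the sensitive class inside, radius ratio $\gamma\le 1/2$, and $N$ between a large power of the dimension and a small exponential of it. An ICNN with $N$ units fits these data. We prove that full-batch projected gradient descent on all parameters, at any depth and with at most $N^{(1-\varepsilon)/\gamma^2-2}$ units, with high probability never attains a lower loss than the constant predictor. This holds for step sizes below an absolute constant and for every small, data-independent initialization in which the input weights dominate. With $N^{(1+\varepsilon)/\gamma^2}$ units and a suitable initialization of this kind, one step separates the classes.

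When only the output layer is trained, we show that the worst-case exponent over datasets of margin $\gamma<1/2$ is exactly $1/\gamma^2$, even if arbitrary data-independent convex features are allowed. One additional Lipschitz feature reduces this requirement to a polynomial in $N$, $1/\gamma$ and the dimension.

## 1 Introduction

Architectural constraints can make the robustness of a classifier easy to certify, but they are useful only if the constrained model can still be trained. For ordinary neural networks, overparameterization supplies such a guarantee. Gradient descent from a suitable random initialization fits well-separated data once the width is polynomial in the sample size and the inverse separation [1, 11].

Pfrommer, Anderson, Piet and Sojoudi [21] showed that input-convex neural networks [2] give fast deterministic certificates when only one class needs protection. They proved that an ICNN can fit a finite dataset whenever the sensitive class avoids the convex hull of the other class, and they verified this condition for the cats and dogs of CIFAR-10. Their trained ICNN nevertheless reached only 73.4% training accuracy. They asked for a trained ICNN that fits these data [21, Open Problem 3.9] and, more broadly, whether ICNNs can reach the interpolation regime of ordinary deep learning.

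We address the broader question. In the training regimes that we analyze, overparameterization does eventually work, but the inverse margin enters the *exponent* of the required size. The obstruction is Jensen's inequality. A convex feature chosen without seeing the data is almost always larger, on average, on the class that is more spread out. If the sensitive class is the less spread out one, gradient descent removes the nonlinearity of each unit before that unit can isolate a sensitive point.

### 1.1 Problem Statement and Contributions

A *dataset* is a pair $(X_1,X_2)$ of disjoint nonempty finite subsets of the Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. Class 1 is the sensitive class. The dataset has *margin* $\gamma$ if every point of $X_1$ is at distance at least $\gamma$ from $\operatorname{conv}(X_2)$. This is the condition under which a convex classifier can be correct on $X_2$ and have $\ell_2$ robust radius $\gamma$ on $X_1$.

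A function $g$ *separates* the dataset if $\min_{X_1}g>\max_{X_2}g$. Equivalently, some threshold on $g$ gives perfect training accuracy. We ask how many units gradient training needs to find a separating ICNN when each class has at most $N$ points.

**Contributions.** The lower bounds use the random two-shell data of Definition 2.4, in the parameter range (2).

1. We prove that full-batch projected gradient descent from a small, data-independent initialization (Definition 2.3) collapses to the zero function on the data, unless the network has about $N^{1/\gamma^2-1}$ units. The result covers every depth, every step size below an absolute constant, and unlimited training time (Theorem 3.2).
2. We show that about $N^{1/\gamma^2}$ units suffice for the same algorithm on the same data (Theorem 3.3). This determines the exponent up to an additive 1.
3. For output-layer training we determine the worst-case exponent exactly. About $N^{1/\gamma^2}$ data-independent convex features of any kind are necessary, and this many random ReLU features suffice for every dataset of margin $\gamma$ (Theorems 3.4 and 3.5).
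4. We give a feature map with one extra coordinate under which output-layer training succeeds at polynomial width (Theorem 3.7).

Here "about" allows a factor $1\pm\varepsilon$ on $1/\gamma^2$. The proofs are in the Supplementary Material.

### 1.2 Related Works

**Input-convex neural networks.** ICNNs were introduced by Amos et al. [2]. Sivaprasad et al. [24] reported that they resist overfitting. Lower bounds on their size and depth [3, 12, 15] concern which functions they can represent, whereas our hard data are easy to represent. Hoedt and Klambauer [16] and Siahkoohi [23] propose improved initialization and training schemes. Tang et al. [25] exhibit bad stationary points for input-convex polynomial networks. We know of no earlier bound on the overparameterization that gradient descent needs to fit convexly separable data with an ICNN.

**Success and failure of gradient descent.** The polynomial guarantees of [1, 11] use signed weights and a scale at which the weights barely move. Proposition 3.6 rules out an analogue for one-hidden-layer ICNNs. Unconstrained two-layer networks can also fail to interpolate, as shown by Holzmüller and Steinwart [17] and, for small initialization, by Boursier and Flammarion [7]. Our proof shares with [17] the idea that a rapidly converging linear part can move the remaining parameters only by a summable amount. We also use the balance identity between incoming and outgoing weights [10]. Concentric spheres were used as a model in adversarial robustness by Gilmer et al. [13].

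**Random features.** Yehudai and Shamir [27] prove lower bounds for approximating a neuron by random features with bounded coefficients. Our bound concerns fitting a finite sample and permits unbounded coefficients; the obstruction is their sign. Theorem 3.5 is a version, with sharp exponent, of the random separating hyperplane theorem of Bhattacharyya, Kannan and Kumar [6], which gives separation probability $N^{-O(1/\gamma^2)}$. Theorem 3.7 uses the sampling argument of Rahimi and Recht [22]. The main new results are the lower bounds, Theorems 3.2 and 3.4.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\operatorname{ReLU}(a)=\max\{a,0\}$, $a_-=(-a)_+$, and $\tilde x=(x,1)$. Logarithms are natural. The uniform probability measure on the unit sphere of $\mathbb R^d$ is $\mu$. For a dataset, $X=X_1\cup X_2$, and $y(x)$ equals $1$ on $X_1$ and $-1$ on $X_2$. The mean of $|F|$ over $X$ is $\|F\|_X$. Constants in $O(\cdot)$ are absolute, as is $c>0$, whose value may change between occurrences.

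## 2 Input-Convex Classifiers and Their Training

We allow any feedforward wiring. In particular, the following definition includes fully connected layered ICNNs with passthrough weights.

**Definition 2.1.** An *ICNN with $m$ units* has hidden nodes $1,\dots,m$, an output node $o=m+1$, and a fixed set of edges $k\to j$ with $k<j$. It computes
$$
u_j(x)=w_j^\top x+b_j+\sum_{k<j}A_{jk}z_k(x),\qquad z_k(x)=\operatorname{ReLU}(u_k(x)),\qquad g(x)=u_o(x).
$$
Here $A_{jk}\ge0$ on edges and $A_{jk}=0$ otherwise. The vectors $\theta_j=(w_j,b_j)$ are unconstrained.

The training objective is the binary cross entropy
$$
L(g)=\frac1{|X|}\sum_{x\in X}\log\big(1+e^{-y(x)g(x)}\big). \tag{1}
$$
For classes of equal size, the best constant predictor is $g=0$, and its loss is $\log2$.

**Definition 2.2.** *Projected gradient descent* with step size $\eta$ updates all parameters simultaneously by
$$
\theta_j\leftarrow\theta_j-\eta\nabla_{\theta_j}L,\qquad A_{jk}\leftarrow(A_{jk}-\eta\nabla_{A_{jk}}L)_+\quad\text{on edges}.
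$$
Gradients are computed by backpropagation, with any value in $[0,1]$ for the derivative of ReLU at zero. *Output-layer training* updates only $\theta_o$ and the weights $A_{ok}$.

**Definition 2.3.** Let $\rho_k=\|w_k\|$ at initialization. The initialization is *small* if the following hold.

1. The vector of all parameters has norm at most $d^{-6}$.
2. Every hidden unit has $\rho_k>0$ and $|b_k|\le\rho_k$.
3. For every hidden unit, the incoming vector $A_{k\cdot}$ and the outgoing vector $A_{\cdot k}$ have norm at most $\rho_k/2$.

No particular distribution is assumed. Outgoing weights may be comparable to input weights, so these conditions do not freeze the hidden units.

**Definition 2.4.** Let $N$ be even, and draw $v_1,\dots,v_{N/2},v'_1,\dots,v'_{N/2}$ independently from $\mu$. The *two-shell dataset* is
$$
X_1=\{\pm\gamma v_i\},\qquad X_2=\{\pm v'_i\}.
$$

Every statement about two-shell data is made for a fixed $\varepsilon\in(0,1)$, a sufficiently large integer $C=C(\varepsilon)$, and parameters satisfying
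$$
0<\gamma\le\tfrac12,\qquad d\ge C,\qquad d^{C}\le N\le e^{\gamma^2d/C}. \tag{2}
$$

## 3 Analysis of Overparameterized Training

Section 3.1 treats the training of all parameters, and Section 3.2 treats frozen features. Section 3.3 shows how a feature map removes the obstruction. We first record that neither representation nor computation is the source of the difficulty. Part (a) below is a direct use of the classical perceptron bound.

**Proposition 3.1.**

(a) *Every dataset of margin $\gamma$ is separated by a one-hidden-layer ICNN with $|X_1|$ units, which can be found with $O(|X_1|/\gamma^2)$ perceptron updates.*

(b) *Under (2), the two-shell dataset has margin $(1-\varepsilon)\gamma$ with probability at least $1-1/N$.*

The algorithm in (a) assigns a unit to each sensitive point. Gradient descent on (1) receives no such assignment.

### 3.1 Training All Parameters

Our main result shows that training fails completely below a threshold size.

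**Theorem 3.2.** *There is an absolute constant $\eta_0>0$ with the following property. Assume (2). Take any ICNN architecture with $m$ units and any small initialization independent of the two-shell data. With probability at least*
$$
1-\frac1N-m\,N^{1-(1-\varepsilon)/\gamma^2},
$$
*the iterates $g_0,g_1,\dots$ of projected gradient descent with any step size $\eta\in(0,\eta_0]$ satisfy the following.*

1. *For every $t$, the mean of $g_t$ on $X_1$ is at most its mean on $X_2$. In particular, $g_t$ does not separate the data and $L(g_t)\ge\log2$.*
2. *For every $x\in X$, $g_t(x)\to0$ as $t\to\infty$.*

For example, when $\gamma=1/4$, networks with $N^{14}$ units fail, although $N$ units can represent a solution. Taking $N=2d^C$ and $\gamma^2=C\log N/d$ with $d$ large gives datasets of polynomial size and inverse polynomial margin that require $e^{\Omega(d)}$ units.

The proof follows each unit separately. While the kink of a unit passes through the bulk of the data, the gradient mainly shrinks its input weights and moves its bias away from zero. Its direction hardly changes. If the kink reaches the edge of the data, only class 2 points remain beyond it, and they push it farther out. The main work is to show that the interactions between units have a small total effect over infinite time, uniformly in width and depth.

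Once the network is large enough, the same algorithm succeeds immediately.

**Theorem 3.3.** *Assume (2) and $m\ge N^{(1+\varepsilon)/\gamma^2}$. There is a small, data-independent random initialization of the one-hidden-layer ICNN with $m$ units such that, with probability at least $1-2/N$, one step of projected gradient descent with any $\eta>0$ produces a function separating the two-shell data.*

### 3.2 Training with Frozen Features

**Arbitrary convex features.** The next bound makes no assumption about the scale of the features or how they are computed. They may come from a convex network of any depth, with convolutions, pooling or other activations.

**Theorem 3.4.** *Assume (2). Let $F_1,\dots,F_m\colon\mathbb R^d\to\mathbb R$ be convex functions chosen independently of the two-shell data. With probability at least*
$$
1-\frac1N-4m\,N^{-(1-\varepsilon)/\gamma^2},
$$
*no function $w^\top x+b+\sum_ka_kF_k(x)$ with all $a_k\ge0$ separates the data.*

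A single layer of random ReLU features attains this exponent on every dataset.

**Theorem 3.5.** *Let $N\ge2$ and $\gamma\in(0,1]$, and consider a dataset of margin $\gamma$ with $|X_1|,|X_2|\le N$. Put $B=2(\sqrt{2\log(8N)}+3)/\gamma$. In a one-hidden-layer ICNN, draw $w_k\sim\mathcal N(0,I_d)$ and $b_k\sim\mathrm{Unif}[-B,B]$ independently. Suppose that*
$$
m\ge42\,B\,e^{B^2/8}\log N=N^{(1+o(1))/\gamma^2},
$$
*where the $o(1)$ term tends to zero as $N\to\infty$, uniformly in $\gamma$. With probability at least $1-1/N$, output-layer training with a sufficiently small constant step size drives the loss to zero. It therefore classifies all points correctly after finitely many steps.*

Fix a margin $\gamma<1/2$. Apply Proposition 3.1(b) and Theorem 3.4 with inner radius $\gamma/(1-\varepsilon)$, and let $\varepsilon\to0$. Together with Theorem 3.5, this shows that the number of data-independent convex features needed, in the worst case over datasets and dimensions, is $N^{1/\gamma^2+o(1)}$.

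**Nearly frozen features.** For one hidden layer, the obstruction also survives small rotations of the weights and arbitrary changes to all other parameters.

**Proposition 3.6.** *Assume (2), and let $\omega_1,\dots,\omega_m$ be unit vectors independent of the two-shell data. With the probability stated in Theorem 3.2, every one-hidden-layer ICNN with nonzero weights $w_k$ satisfying*
$$
\Big\|\frac{w_k}{\|w_k\|}-\omega_k\Big\|\le\frac{\varepsilon}{3\gamma}\sqrt{\frac{\log N}{d}}\qquad(1\le k\le m)
$$
*has loss at least $\log2$ and does not separate the data.*

### 3.3 A Feature Map That Restores Polynomial Width

The feature-convex classifiers of [21] apply an ICNN to $\varphi(x)$ for a Lipschitz map $\varphi$, and their certificate is divided by the Lipschitz constant of $\varphi$. Consider
$$
\varphi(x)=\Big(x,\sqrt{2-\min\{\|x\|^2,1\}}\Big).
$$
This map is $\sqrt2$-Lipschitz in the $\ell_2$-norm and sends the unit ball into a sphere. On a sphere, an average of isotropic random features is nearly constant, so the output bias can cancel it. Nonnegative weights can then imitate signed weights.

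**Theorem 3.7.** *Let $N\ge2$ and $\gamma\in(0,1]$. Consider a dataset with $|X_1|,|X_2|\le N$ in which oppositely labeled points are at distance at least $\gamma$. Apply a one-hidden-layer ICNN to $\varphi(x)$, with independent $w_k$ uniform on the unit sphere of $\mathbb R^{d+1}$ and $b_k\sim\mathrm{Unif}[-2,2]$. There is an absolute constant $C_0$ such that, if*
$$
m\ge C_0N^8d^2\gamma^{-4}\log N,
$$
*then with probability at least $1-1/N$, output-layer training from zero with step size $1/(4m)$ classifies all points correctly within $O(m^3)$ steps.*

We have not optimized these polynomials.

## 4 Conclusion

Convex separability guarantees that a small ICNN fits the data, but it does not make gradient training efficient. With frozen features, the worst-case size at a fixed margin $\gamma<1/2$ is $N^{1/\gamma^2+o(1)}$. On two-shell data, training every parameter from a small initialization lowers this exponent by at most one, whatever the depth. Assigning units to sensitive points avoids the obstruction, as does lifting the data to a sphere.

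These are theorems about explicit data models and training rules. They suggest that variation in input norms contributes to the CIFAR-10 gap reported in [21], but they do not prove it. Theorem 3.2 does not cover large initializations, minibatch noise, momentum, weight sharing or normalization layers. Whether any of these lowers the exponent remains open.

# Supplementary Material

## A Proofs and Supplemental Results

We use the usual Chernoff and Hoeffding bounds [8] without further comment. For two-shell data, put
$$
\kappa=\frac\varepsilon3,\qquad s_*=\sqrt{\frac{2(1-\kappa)\log N}{d}},\qquad p_0=N^{-1+\kappa/2},\qquad r_0(x)=-\frac{y(x)}{4N}.
$$
Condition (2) gives
$$
\gamma^{-1}\le\sqrt d,\qquad d^{-1/2}\le s_*\le\gamma\sqrt{2/C},\qquad N^{1/\gamma^2}\le e^{d/C}.
$$
By increasing $C$, we may assume that $d$ exceeds any constant depending on $\varepsilon$, and that $N^\kappa$ exceeds any fixed power of $d$.

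For any function $g$, the sum $\sum_Xr_0g$ is one quarter of the mean of $g$ on $X_2$ minus one quarter of its mean on $X_1$. Symmetry of the data and convexity of the loss in the logits give
$$
\sum_{x\in X}r_0(x)\tilde x=0,\qquad L(g)\ge\log2+\sum_{x\in X}r_0(x)g(x). \tag{3}
$$

### A.1 Geometry of the Two-Shell Data

Let $Q(s)$ be the probability that the first coordinate of a $\mu$-random point exceeds $s$. The density $f$ of this coordinate is proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$. We use the standard bound $Q(s)\le e^{-ds^2/2}$ for $s\ge0$ [4, 26].

**Lemma A.1.** *For $0\le s\le1/4$,*
$$
f(s)\le3d\,Q(s),\qquad Q(s)\ge\frac1{6d}\exp\Big(-\frac{ds^2}{2(1-s^2)}\Big).
$$
*In particular, $\log Q$ is $3d$-Lipschitz on $[0,1/4]$, and $Q(s_*)\ge p_0$.*

*Proof.* The function $\log f$ is $d$-Lipschitz on $[0,1/2]$. Integrating $f$ over $[s,s+1/d]$ gives the first inequality. Since $f$ is maximal at zero, $f(0)\ge1/2$, so $f(s)\ge(1-s^2)^{d/2}/2$. The second inequality now follows from $1-a\ge e^{-a/(1-a)}$. Finally, $s_*^2\le\kappa/4$ gives $Q(s_*)\ge N^{-1+3\kappa/4}/(6d)\ge p_0$. ∎

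Let $\hat\mu_1$ and $\hat\mu_2$ be the uniform measures on $\{\pm v_i\}$ and $\{\pm v'_i\}$.

**Lemma A.2.** *With probability at least $1-1/N$, the following event $\mathcal E$ holds.*

(a) *For all $i,j$, $|v_i^\top v'_j|\le\sqrt{6\log N/d}$.*

(b) *For $i=1,2$ and every intersection $W$ of at most two open or closed halfspaces,*
$$
|\hat\mu_i(W)-\mu(W)|\le d^{-4}\max\{\mu(W),p_0\}.
$$

*Proof.* By the cap bound, (a) fails with probability at most $(N^2/4)\cdot2N^{-3}=1/(2N)$.

For (b) we use the relative approximation theorem [14, 19]. For a class of VC dimension $D$, an independent sample of size at least an absolute constant times
$$
\frac{D\log(1/p)+\log(1/\delta)}{\zeta^2p}
$$
estimates the measure of every set $W$ in the class within $\zeta\max\{\mu(W),p\}$, with probability at least $1-\delta$.

Here $D=O(d)$. Take $\zeta=d^{-4}$, $p=p_0$ and $\delta=1/(4N)$. The sample size $N/2$ suffices because $Np_0=N^{\kappa/2}$ and $\log N\le d$. Averaging the estimates for $W$ and $-W$ gives the claim for the symmetrized samples. ∎

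**Proof of Proposition 3.1.** For $x\in X_1$, there is a unit vector $n$ with $n^\top(x-x')\ge\gamma$ for all $x'\in X_2$. Thus $\tilde x$ is linearly separated from the points $\tilde x'$ with margin at least $c\gamma$. All these vectors have norm at most $\sqrt2$. The perceptron bound [9, 20] gives, after $O(\gamma^{-2})$ updates, an affine function $\ell_x$ that is positive at $x$ and negative on $X_2$. The sum $\sum_{x\in X_1}\operatorname{ReLU}(\ell_x)$ is positive on $X_1$ and zero on $X_2$. This proves (a).

For (b), use the normal $\pm v_i$ at the point $\pm\gamma v_i$. On $\mathcal E$, the margin is at least $\gamma-\sqrt{6\log N/d}\ge(1-\varepsilon)\gamma$. ∎

Call $r\colon X\to\mathbb R$ *nearly uniform* if $|r(x)/r_0(x)-1|\le d^{-4}$ for every $x$. The next lemma describes the gradient at a unit whose kink passes through the bulk of the data. It holds for all directions at once, so the unit may depend on the data.

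**Lemma A.3.** *Assume $\mathcal E$. Let $\omega$ be a unit vector, let $0\le s\le s_*$, and put $q=Q(s)$. Suppose that $r$ is nearly uniform and that $u\colon X\to\mathbb R$ satisfies*
$$
|u(x)-(\omega^\top x-s)|\le d^{-4}\qquad(x\in X).
$$
*Let $e\colon X\to[0,1]$ equal $1$ where $u>0$ and $0$ where $u<0$. Then:*

(a) $\|e\|_X=O(q)$.

(b) *$\sum_Xr(x)e(x)\tilde x$ is within distance $O(q/d^2)$ of a vector $(p\omega,p')$ with $q/(8d)\le p\le1$ and $p'\ge0$.*

(c) $\sum_Xr(x)\operatorname{ReLU}(u(x))\ge0$.

*Proof.* The functions $e$ and $\mathbf 1\{\omega^\top x>s\}$ can differ only in the slab $|\omega^\top x-s|\le d^{-4}$. The density $f$ is even and decreases on $[0,1]$. On either sphere, the slab therefore has uniform measure at most
$$
2d^{-4}\gamma^{-1}f\big((s-d^{-4})_+\big)=O(q/d^2),
$$
by Lemma A.1. Since $q\ge p_0$, Lemma A.2(b) gives the same bound for the fraction of either class in the slab. It also shows that a fraction $O(q)$ of either class lies in $\{\omega^\top x>s\}$. This proves (a).

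For (b), replacing $e$ by the indicator and $r$ by $r_0$ changes the sum by $O(q/d^2)$. For a unit vector $n$ and a point $v$ of the unit sphere,
$$
n^\top v=\int_0^1\big(\mathbf 1\{n^\top v>a\}-\mathbf 1\{n^\top v<-a\}\big)\,da.
$$
Hence Lemma A.2(b) allows us to replace the empirical measures by $\mu$, with an additional error $O(q/d^4)$ in every direction.

Put $\psi(s)=\int_s^\infty af(a)\,da$. By rotational symmetry, the resulting vector is $(p\omega,p')$, where
$$
p=\frac{\psi(s)-\gamma\psi(s/\gamma)}4\ge\frac{\psi(s)}8,\qquad p'=\frac{Q(s)-Q(s/\gamma)}4\ge0.
$$
The ratio $\psi(s)/Q(s)$ is the mean of a coordinate conditioned to exceed $s$. It is at least the mean absolute value of that coordinate, which is at least its second moment $1/d$. This proves (b).

For (c), replacing $u$ by $\omega^\top x-s$ and $r$ by $r_0$ costs $O(q/d^4)$, since only a fraction $O(q)$ of the points contributes. Integrating Lemma A.2(b) over thresholds allows us to pass to $\mu$ at the same cost. With $\chi(s)=\int_s^\infty Q(a)\,da$, the resulting value is
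$$
\frac{\chi(s)-\gamma\chi(s/\gamma)}4\ge\frac{\chi(s)}8\ge\frac{Q(s+1/d)}{8d}\ge\frac{cq}d.
$$
This exceeds the errors when $d$ is large. ∎

For $m$ unit vectors $\omega_k$ independent of the data, the cap bound and a union bound show that
$$
\max_{x\in X_1}|\omega_k^\top x|\le(1-\kappa)s_*\qquad(1\le k\le m) \tag{4}
$$
fails with probability at most $mN^{1-(1-\kappa)^3/\gamma^2}\le mN^{1-(1-\varepsilon)/\gamma^2}$.

### A.2 Proof of Theorem 3.2

Assume $\mathcal E$, and assume (4) for the initial directions $\omega_k=w_k(0)/\rho_k$. These events hold with the stated probability. The rest of the proof is deterministic.

Put $S=d^{-6}$ and $\rho_o=1$. The indices $k,l$ refer to hidden nodes, while $j$ may also be the output. Thus $\sum_k\rho_k^2\le S^2$.

**Backpropagation.** Let $r(x)=\partial L/\partial g(x)$, so that $|r(x)|\le1/(2N)$. Let $\sigma_k(x)\in[0,1]$ be the derivative used for ReLU at $u_k(x)$. Define
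$$
\delta_o=1,\qquad \xi_k=\sum_jA_{jk}\delta_j,\qquad \delta_k=\sigma_k\xi_k.
$$
The gradients with respect to $\theta_j$ and $A_{jk}$ are
$$
\nabla_j=\sum_Xr\,\delta_j\,\tilde x,\qquad \nabla_{jk}=\sum_Xr\,\delta_j\,z_k.
$$

We compare the network with one in which every gate is fixed by the sign of its bias. Set
$$
\bar\sigma_k=\mathbf 1\{b_k>0\},\qquad \bar\sigma_o=\alpha_o=1,\qquad \alpha_k=\sum_jA_{jk}\bar\sigma_j\alpha_j.
$$
Also set
$$
\varsigma_k=1-2\bar\sigma_k,\qquad e_k=|\sigma_k-\bar\sigma_k|,\qquad \nu_k=\operatorname{ReLU}(\varsigma_ku_k),\qquad G_k=\varsigma_k\sum_Xr\,e_k\,\tilde x.
$$
Then $\sigma_k-\bar\sigma_k=\varsigma_ke_k$ and $z_k=\bar\sigma_ku_k+\nu_k$. Substituting gives
$$
g=\theta_o^\top\tilde x+\sum_k\alpha_k\big(\bar\sigma_k\theta_k^\top\tilde x+\nu_k\big), \tag{5}
$$
$$
\nabla_k=\alpha_kG_k+\bar\sigma_k\alpha_k\nabla_o+\sum_Xr\,\sigma_k(\xi_k-\alpha_k)\tilde x. \tag{6}
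$$
We call $\theta_k\mapsto\theta_k-\eta\alpha_kG_k$ the *main step* of unit $k$.

**The invariant.** For $\theta=(w,b)$, let
$$
\Gamma(\theta)=|b|-\max_{x\in X_1}|w^\top x|,\qquad \Psi(\theta)=\|w\|-2|b|.
$$
These functions are $2$-Lipschitz and $3$-Lipschitz, respectively. Call unit $k$ *cutting* if $|b_k|<s_*\|w_k\|$, and *shielded* if $\Gamma(\theta_k)\ge\rho_k/d$. A unit may be both.

Define $U_{jk}=d^2\rho_j\rho_k$ on edges between hidden nodes, $U_{ok}=d^{-4}\rho_k$ on output edges, and $U=0$ elsewhere. Put $\bar A=A(0)+U$. At each hidden unit $k$, the incoming and outgoing vectors of $U$ have norm at most $2d^{-4}\rho_k$. Those of $\bar A$ therefore have norm at most $\rho_k$.

We prove that the following conditions hold at all times.

- **(I1)** $A\le\bar A$ entrywise, and $\|\theta_o\|\le d^{-4}$.
- **(I2)** $\rho_k/2\le\|\theta_k\|\le2\rho_k$ for every $k$.
- **(I3)** Every hidden unit is cutting or shielded.

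Initially, (I1) and (I2) follow from Definition 2.3. If a unit is not cutting initially, (4) gives $\Gamma(\theta_k)\ge\kappa s_*\rho_k\ge\rho_k/d$, so (I3) holds too.

Now assume the three conditions at times $0,\dots,T-1$. Steps 1 and 2 concern any one of these times. Steps 3 and 4 establish the conditions at time $T$.

**Step 1: Forward and backward bounds.** Let $Z=(\sum_k\max_Xu_k^2)^{1/2}$. Cauchy–Schwarz gives $|u_k|\le\rho_k(3+Z)$ on $X$. Hence $Z\le S(3+Z)$, so $Z\le4S$. On $X$ we therefore have
$$
|u_k-\theta_k^\top\tilde x|\le4S\rho_k,\qquad |u_k|\le4\rho_k,\qquad |g-\theta_o^\top\tilde x|\le4S^2. \tag{7}
$$
In particular, $|g|\le2d^{-4}$. Since $|r/r_0-1|\le|g|/2$, the function $r$ is nearly uniform.

Define $\bar\alpha_o=1$ and $\bar\alpha_k=\sum_j\bar A_{jk}\bar\alpha_j$. Then $\bar\alpha_k\le\rho_k\|\bar\alpha\|$ and $\|\bar\alpha\|\le1+S\|\bar\alpha\|$. Thus
$$
\|\bar\alpha\|\le2,\qquad 0\le\alpha_j,\delta_j\le\bar\alpha_j\le2\rho_j. \tag{8}
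$$

**Step 2: Effect of the main step.** Put $q_k=Q(|b_k|/\|w_k\|)$ if unit $k$ is cutting, and $q_k=\|e_k\|_X$ otherwise. We claim that
$$
\|e_k\|_X=O(q_k),\qquad \sum_Xr\,\nu_k\ge0,\qquad \sum_Xr_0\,\nu_k\ge0, \tag{9}
$$
and
$$
\Psi(\theta_k-\eta\alpha_kG_k)\le\Psi(\theta_k)-c\,\eta\alpha_k\Big(\|G_k\|+\frac{q_k}d\Big). \tag{10}
$$

Suppose first that the unit is cutting. Then $\|w_k\|\ge\rho_k/3$ by (I2). By (7), Lemma A.3 applies with
$$
u=\frac{\varsigma_ku_k}{\|w_k\|},\qquad \omega=\frac{\varsigma_kw_k}{\|w_k\|},\qquad s=\frac{|b_k|}{\|w_k\|},\qquad e=e_k.
$$
Using it for both $r$ and $r_0$ gives (9). It also gives
$$
G_k=\Big(p\frac{w_k}{\|w_k\|},\ \varsigma_kp'\Big)+O(q_k/d^2),\qquad \frac{q_k}{8d}\le p\le1,\quad p'\ge0. \tag{11}
$$
If $\eta_0\le1/6$, then $\eta\alpha_kp\le\|w_k\|$. Apart from the error term in (11), the main step therefore decreases $\|w_k\|$ by $\eta\alpha_kp$ and increases $|b_k|$ by $\eta\alpha_kp'$. The error term is $O(p/d)$, so (10) follows.

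Suppose next that the unit is shielded. By (7), $\varsigma_ku_k<0$ on $X_1$, so $e_k$ and $\nu_k$ vanish there. Both $r$ and $r_0$ are positive on $X_2$, which gives (9). Put
$$
\Delta=\sum_{X_2}r\,e_k\ge\|e_k\|_X/3.
$$
The main step increases $|b_k|$ by exactly $\eta\alpha_k\Delta$ and moves $w_k$ by at most this amount. Also $\|G_k\|\le\sqrt2\Delta$. This proves (10) for the remaining units. It also shows that
$$
\text{the main step of a shielded unit does not decrease }\Gamma. \tag{12}
$$

Finally, we bound how fast an edge weight can increase. Let $R_k=\sum_Xr\,z_k$. Then
$$
R_k=\sum_Xr\,\nu_k+\bar\sigma_k\Big(\theta_k^\top\nabla_o+\sum_lA_{kl}R_l\Big).
$$
By (9), $(R_k)_-\le\rho_k(2\|\nabla_o\|+\|R_-\|)$, where $R_-$ is the vector of negative parts. Taking norms gives $\|R_-\|\le4S\|\nabla_o\|$, and hence $(R_k)_-\le3\rho_k\|\nabla_o\|$.

Write $\nabla_{jk}=\bar\sigma_j\alpha_jR_k+\sum_Xr(\delta_j-\bar\sigma_j\alpha_j)z_k$. By (7) and (8),
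$$
(\nabla_{jk})_-\le6\rho_j\rho_k\|\nabla_o\|+4\rho_k\|\delta_j-\bar\sigma_j\alpha_j\|_X. \tag{13}
$$

**Step 3: Total movement up to time $T$.** In this step, $\sum_t$ runs over $0\le t<T$. Define the finite quantities
$$
\Lambda=\sum_t\eta\|\nabla_o\|,\qquad V=\max_k\frac1{\rho_k}\sum_t\eta\alpha_kq_k,\qquad Y=\Lambda+SV.
$$
We will show that $Y=O(dS)$, independently of $T$.

*Interaction between units.* Put $D_j=\sum_t\eta\|\delta_j-\bar\sigma_j\alpha_j\|_X$, so that $D_o=0$. At each time,
$$
\|\xi_k-\alpha_k\|_X\le\sum_j\bar A_{jk}\|\delta_j-\bar\sigma_j\alpha_j\|_X,
$$
$$
\|\delta_k-\bar\sigma_k\alpha_k\|_X\le\alpha_k\|e_k\|_X+\|\xi_k-\alpha_k\|_X.
$$
Summing over time and using (9) gives $D_k\le\rho_k(O(V)+\|D\|)$. Taking norms yields
$$
\|D\|=O(SV),\qquad D_k=O(V\rho_k),\qquad \sum_t\eta\|\xi_k-\alpha_k\|_X=O(SV\rho_k).
$$
By (6), the total difference between the true steps and the main steps satisfies
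$$
\sum_t\eta\|\nabla_k-\alpha_kG_k\|=O(Y\rho_k). \tag{14}
$$

*Input weights and biases.* One step changes $\theta_k$ by at most $2\sqrt2\eta\rho_k$. Hence $\|\theta_k(T)\|\le3\rho_k$, and $\Psi(\theta_k(0))-\Psi(\theta_k(T))=O(\rho_k)$. Summing (10) and using (14) gives
$$
\sum_t\eta\alpha_k\Big(\|G_k\|+\frac{q_k}d\Big)=O\big((1+Y)\rho_k\big).
$$
Consequently,
$$
V=O\big(d(1+Y)\big),\qquad \sum_t\eta\|\nabla_k\|=O\big((1+Y)\rho_k\big). \tag{15}
$$

*Edge weights.* On edges, put $P_{jk}=\sum_t\eta(\nabla_{jk})_-$, and put $P_{jk}=0$ elsewhere. This quantity bounds the total upward movement of $A_{jk}$. By (13),
$$
P_{jk}\le6\rho_j\rho_k\Lambda+4\rho_kD_j,\qquad \|P_{\cdot k}\|=O(Y\rho_k). \tag{16}
$$
Since edge weights remain nonnegative, their total variation satisfies
$$
\sum_t|A_{jk}(t+1)-A_{jk}(t)|\le A_{jk}(0)+2P_{jk}. \tag{17}
$$

*The affine part of the output.* Let $h_t=\sum_kA_{ok}z_k$ at time $t$. Consider consecutive times $t,t+1<T$, and write $\Delta$ for the change between them. Since ReLU is $1$-Lipschitz, on $X$ we have
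$$
|\Delta z_k|\le\sqrt2\|\Delta\theta_k\|+4\sum_l\rho_l|\Delta A_{kl}|+\sum_l\bar A_{kl}|\Delta z_l|.
$$
Unrolling this recursion gives
$$
|\Delta h|\le\sqrt2\sum_k\bar\alpha_k\|\Delta\theta_k\|+4\sum_{j,k}\bar\alpha_j\rho_k|\Delta A_{jk}|.
$$
By (8), (15), (16), (17) and Cauchy–Schwarz in $j$,
$$
\sum_{t<T-1}\max_X|h_{t+1}-h_t|=O\big(S^2(1+Y)\big). \tag{18}
$$

The logits at both times have absolute value at most $2d^{-4}$. The mean value theorem therefore gives numbers $c_x\in[1/5,1/4]$ such that
$$
\nabla_o(t+1)=(I-\eta M_t)\nabla_o(t)+\frac1{2N}\sum_Xc_x\,\Delta h(x)\,\tilde x,\qquad M_t=\frac1{2N}\sum_Xc_x\tilde x\tilde x^\top.
$$
Integrating Lemma A.2(b) shows that the second moment of $\hat\mu_2$ in every direction is at least $1/d-2d^{-4}\ge1/(2d)$. The data have mean zero, so all eigenvalues of $M_t$ lie in $[1/(20d),1/2]$. It follows that
$$
\|\nabla_o(t+1)\|\le\Big(1-\frac\eta{20d}\Big)\|\nabla_o(t)\|+\max_X|h_{t+1}-h_t|.
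$$
Initially $|g_0|=O(S)$ on $X$, so (3) gives $\|\nabla_o(0)\|=O(S)$. Summing the resulting geometric series and using (18), we obtain
$$
\Lambda=O\big(dS+dS^2(1+Y)\big).
$$
Together with (15), this gives $Y=O(dS(1+Y))$. Since $dS=d^{-5}$ is small,
$$
Y=O(d^{-5}),\qquad V=O(d). \tag{19}
$$

**Step 4: The invariant at time $T$.**

*Condition (I1).* By (16) and (19), $P_{jk}=O(d\rho_j\rho_k)$ for hidden $j$, and $P_{ok}=O(d^{-5}\rho_k)$. Thus $P\le U$ and $A(T)\le\bar A$. Also $\|\theta_o(T)\|\le S+\Lambda\le d^{-4}$.

*Condition (I2).* Since $\sigma_ku_k=z_k$, we have the balance identity
$$
\theta_k^\top\nabla_k+\sum_lA_{kl}\nabla_{kl}=\sum_Xr\,\xi_kz_k=\sum_jA_{jk}\nabla_{jk}.
$$
Put $B_{jk}=\sum_{t<T}2\eta A_{jk}\nabla_{jk}$. Expanding the square in each update gives
$$
\|\theta_k(T)\|^2-\|\theta_k(0)\|^2=\sum_lB_{kl}-\sum_jB_{jk}+\sum_{t<T}\eta^2\|\nabla_k\|^2. \tag{20}
$$
The last sum is $O(\eta\rho_k^2)$, by (15) and the bound $\|\nabla_k\|=O(\rho_k)$.

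For $a\ge0$ and $a'=(a-\eta\beta)_+$, checking the clipped and unclipped cases gives
$$
2\eta a\beta\le a^2-(a')^2+2\eta|\beta|\,|a'-a|.
$$
We apply this with $\beta=\nabla_{jk}$, for which $|\beta|\le8\rho_j\rho_k$. Using (17) and $P\le U$, we obtain
$$
-2\bar A_{jk}U_{jk}\le B_{jk}\le A_{jk}(0)^2+16\eta\rho_j\rho_k\big(A_{jk}(0)+2U_{jk}\big).
$$
By Cauchy–Schwarz, both $\sum_lB_{kl}$ and $\sum_jB_{jk}$ lie between $-O(d^{-4})\rho_k^2$ and $(1/4+O(\eta))\rho_k^2$. For small enough $\eta_0$, the right side of (20) has absolute value at most $\rho_k^2/2$. Since $\rho_k^2\le\|\theta_k(0)\|^2\le2\rho_k^2$, condition (I2) follows.

*Condition (I3).* If unit $k$ is cutting at every time up to $T$, there is nothing to prove. Otherwise, let $T_k\le T$ be the first time at which it is not cutting.

Before $T_k$, each main step multiplies $w_k$ by a number in $[0,1]$, apart from the error in (11). By (14) and (19), there is $a\in[0,1]$ such that
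$$
\|w_k(T_k)-a\,w_k(0)\|=O\big((V/d^2+Y)\rho_k\big)=O(\rho_k/d).
$$
Using (4), at time $T_k$ we get
$$
\max_{X_1}|w_k^\top x|\le(1-\kappa)s_*\|w_k\|+O(\rho_k/d)\le(1-\kappa)|b_k|+O(\rho_k/d).
$$
At this time $|b_k|\ge s_*\|w_k\|$, so (I2) gives $|b_k|\ge s_*\|\theta_k\|/2\ge s_*\rho_k/4$. Since $s_*\ge d^{-1/2}$,
$$
\Gamma(\theta_k(T_k))\ge\frac{\kappa s_*\rho_k}4-O(\rho_k/d)\ge\frac{2\rho_k}d.
$$
By (12), subsequent main steps cannot decrease $\Gamma$ while the unit is shielded. By (14), the remaining parts of all the steps decrease $\Gamma$ by at most $O(d^{-5}\rho_k)\le\rho_k/d$ in total. The unit therefore stays shielded from $T_k$ through $T$. This completes the induction.

**Step 5: Conclusion.** At every time, (3), (5) and (9) give
$$
\sum_Xr_0\,g=\sum_k\alpha_k\sum_Xr_0\,\nu_k\ge0.
$$
Together with (3), this proves the first assertion.

The bounds (19) hold for every $T$. Hence $\nabla_o\to0$, and $\alpha_k\|e_k\|_X\to0$ for each $k$. We have $0\le\nu_k\le4\rho_ke_k$, and all parameters remain bounded. Equation (5) therefore shows that $\sum_Xr\,g\to0$. The second derivative of the logistic loss is at least $1/5$ on the range of the logits, so
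$$
\frac1{10N}\sum_Xg^2\le\sum_X(r-r_0)g\le\sum_Xr\,g\longrightarrow0.
$$
This proves the second assertion. ∎

### A.3 Proof of Theorem 3.3

Put $s=\sqrt{2(1+\kappa)\log N/d}$ and $\rho=d^{-6}/\sqrt{2m}$. Draw $\omega_k\sim\mu$ independently. Initialize $w_k=\rho\omega_k$ and $b_k=-\rho s$, and set the output layer to zero. This initialization is small.

The hidden gradients are initially zero, and $\nabla_o=0$ by (3). Only the output edges change in the first step. Writing $F_k(x)=(\omega_k^\top x-s)_+$, the resulting network is a positive multiple of
$$
g=\sum_k\Big(\sum_{X_1}F_k-\sum_{X_2}F_k\Big)_+F_k.
$$

Fix data in $\mathcal E$. Put $q=Q(s/\gamma)$ and $K=mq$. Since $s/\gamma\le2/\sqrt C$, Lemma A.1 and the cap bound give
$$
N^{-(1+2\kappa)/\gamma^2}\le q\le p_0,\qquad K\ge N^{4\kappa},\qquad Q(\kappa/20)\le qN^{-2}.
$$
The last inequality uses $qN^{-2}\ge N^{-3/\gamma^2}\ge e^{-3d/C}$.

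Let $x=\gamma v\in X_1$ and $x'\in X_2$. Lemma A.2(a) gives $|v^\top x'|\le2s$. Condition on $\omega_k^\top v=a$, where $|a|\le\kappa/20$. The component of $\omega_k$ along $v$ contributes at most $\kappa s/10$ to $\omega_k^\top x'$. The cap bound in $v^\perp$ then gives
$$
\mathbb P\big(F_k(x')>0\mid\omega_k^\top v=a\big)\le\exp\Big(-\frac{(d-1)(1-\kappa/10)^2s^2}2\Big)\le N^{-1-\kappa/2}. \tag{21}
$$

*Values on $X_1$.* Say that unit $k$ *isolates* $x$ if $F_k(x)\ge d^{-2}$ and $F_k$ vanishes on $X_2$. By (21), this has probability at least
$$
\Big(Q\big((s+d^{-2})/\gamma\big)-Q(\kappa/20)\Big)\big(1-N^{-\kappa/2}\big)\ge cq.
$$
Here we used $d^{-2}/\gamma\le1/d$ and the Lipschitz bound on $\log Q$. By Chernoff's inequality, with probability at least $1-1/(2N)$, every $x\in X_1$ is isolated by at least $cK$ units. Each such unit contributes at least $d^{-4}$ to $g(x)$, and all other contributions are nonnegative. Hence $\min_{X_1}g\ge cKd^{-4}$.

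*Values on $X_2$.* Since $F_k\le1$ on the data, $g(x')\le\sum_kJ_k$, where
$$
J_k=\mathbf 1\{F_k(x')>0\}\cdot\big|\{x\in X_1:F_k(x)>0\}\big|.
$$
These variables are independent. By (21),
$$
\mathbb EJ_k\le N\big(qN^{-1-\kappa/2}+qN^{-2}\big)\le2qN^{-\kappa/2}.
$$
By Lemma A.2(b), $J_k\le2Np_0=2N^{\kappa/2}$. Chernoff's inequality and a union bound now give, with probability at least $1-1/(2N)$,
$$
\max_{X_2}g=O\big(KN^{-\kappa/2}+N^{\kappa/2}\log N\big)=O(KN^{-\kappa/2}).
$$
This is less than $cKd^{-4}$, so $g$ separates the data. Including the probability that $\mathcal E$ fails gives the theorem. ∎

### A.4 Proof of Theorem 3.4

Condition on the features. We may assume $m\le N^{1/\gamma^2}\le e^d$, since otherwise the claim is empty. Put
$$
\bar F_k(x)=\frac{F_k(x)+F_k(-x)}2-F_k(0).
$$
This function is even, convex and nonnegative, and it vanishes at zero. On any nonempty finite symmetric set, the mean of $g(x)=w^\top x+b+\sum_ka_kF_k(x)$ equals the mean of $g(0)+\sum_ka_k\bar F_k$.

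Let $\beta_k\ge0$ be the smallest number with $\mu(\bar F_k>\beta_k)\le Q(s_*)$. We first prove that
$$
\mu\{v:\bar F_k(\gamma v)>\beta_k\}\le N^{-(1-\varepsilon)/\gamma^2}. \tag{22}
$$

The set $K=\{\bar F_k\le\beta_k\}$ is closed, convex and symmetric. It contains the ball of radius $s_*$ about the origin. Otherwise, separation would place it in a slab of half-width less than $s_*$, whose complement has measure greater than $Q(s_*)$.

Put $a=(\gamma^{-1}-1)s_*$. By convexity,
$$
\gamma^{-1}K=K+(\gamma^{-1}-1)K.
$$
This set therefore contains every point of the unit sphere within geodesic distance $a$ of the part of $K$ on that sphere.

The spherical isoperimetric inequality states that, among sets of a given measure, caps minimize the measure of geodesic neighborhoods [18]. Since $\mu(K)\ge1-Q(s_*)$, the left side of (22) is at most
$$
Q\big(\sin(\arcsin s_*+a)\big)\le Q\big(\sin(s_*/\gamma)\big)\le\exp\Big(-\frac{(1-\kappa)ds_*^2}{2\gamma^2}\Big)=N^{-(1-\kappa)^2/\gamma^2}.
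$$
We used that $s_*/\gamma$ is small. This proves (22).

Call an index $i$ *good* if $\bar F_k(\gamma v_i)\le\beta_k$ for every $k$. By (22) and Markov's inequality, at least three quarters of the indices are good, except with probability $4mN^{-(1-\varepsilon)/\gamma^2}$.

Let $H_k=\min\{\bar F_k,2\beta_k\}$. Convexity and $\gamma\le1/2$ give $\bar F_k(\gamma v)\le\bar F_k(v)/2$. Thus, for good $i$,
$$
\bar F_k(\gamma v_i)\le H_k(v_i)/2.
$$

If $\beta_k>0$, then $\mu(\bar F_k\ge\beta_k)\ge Q(s_*)\ge p_0$. The variable $H_k/(2\beta_k)$ lies in $[0,1]$ and has mean at least $p_0/2$. Its averages over $(v_i)$ and over $(v'_i)$ are both within 10% of this mean, except with probability $4e^{-cN^{\kappa/2}}$. If $\beta_k=0$, then $H_k$ is identically zero. Over all features, the failure probability is at most $1/N$.

On the remaining event, for every $k$,
$$
\operatorname*{mean}_{i\text{ good}}\bar F_k(\gamma v_i)\le\frac43\cdot\frac12\cdot\frac{11}{10}\,\mathbb E_\mu H_k\le\frac9{10}\,\mathbb E_\mu H_k\le\operatorname*{mean}_i\bar F_k(v'_i).
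$$
For any nonnegative coefficients, the mean of $g$ on $\{\pm\gamma v_i:i\text{ good}\}$ is therefore at most its mean on $X_2$. Such a function cannot separate the data. ∎

### A.5 Proofs of Theorem 3.5 and Proposition 3.6

With frozen hidden units, $L$ is a smooth convex function of the output parameters $\vartheta$. We use the standard projected gradient estimate [5]. If $\nabla L$ is $1/\eta$-Lipschitz, then every feasible $\vartheta$ satisfies
$$
L(\vartheta_t)\le L(\vartheta)+\frac{\|\vartheta-\vartheta_0\|^2}{2\eta t}. \tag{23}
$$
A loss below $(\log2)/|X|$ implies that every point is classified correctly.

**Proof of Theorem 3.5.** Put $s=\sqrt{2\log(8N)}$. Fix $x\in X_1$, and choose a unit vector $n$ with $n^\top(x-x')\ge\gamma$ for all $x'\in X_2$. Decompose a standard Gaussian vector as $w=an+w'$, where $a\sim\mathcal N(0,1)$ is independent of $w'\perp n$.

With probability at least $1/2-(N+1)e^{-s^2/2}\ge1/4$, we have
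$$
0\le w'^\top x\le s,\qquad \max_{x'\in X_2}w'^\top x'\le s.
$$
Independently, $a$ lies in $[B/2-1,B/2]$ with probability at least $e^{-B^2/8}/\sqrt{2\pi}$. In that case $a\gamma\ge s+2$.

On both events, $w^\top(x-x')\ge2$ for all $x'\in X_2$, and $|w^\top x|\le B-2$. With conditional probability $1/(2B)$, the bias satisfies $1\le w^\top x+b\le2$. The unit is then at least $1$ at $x$ and zero on $X_2$.

Each unit thus has this property with probability at least $e^{-B^2/8}/(21B)$. With probability at least $1-N\cdot N^{-2}$, every point of $X_1$ has such a unit. Twice the sum of these units, minus one, is a feasible output $g$ with $yg\ge1$ on $X$. Applying (23) to arbitrarily large multiples of $g$ proves that the loss tends to zero. ∎

**Proof of Proposition 3.6.** Assume $\mathcal E$ and (4). Since $\sqrt{\log N/d}\le s_*$, the hypothesis gives $\max_{X_1}|w_k^\top x|\le s_*\|w_k\|$ for every $k$.

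Use the notation of Section A.2. If $|b_k|<s_*\|w_k\|$, Lemma A.3(c) gives $\sum_Xr_0\nu_k\ge0$. Otherwise $\nu_k$ vanishes on $X_1$, and the same inequality holds. Each $z_k-\nu_k$ is affine, so (3) gives $\sum_Xr_0g\ge0$. Both conclusions follow. ∎

### A.6 Proof of Theorem 3.7

Oppositely labeled points remain at distance at least $\gamma$ after applying $\varphi$. A coordinate of a uniform unit vector in $\mathbb R^{d+1}$ has density $O(\sqrt d)$. Put $s=c\gamma/(N^2\sqrt d)\le1/2$, with $c$ small. By a union bound, the event $\mathcal G$ that
$$
|w^\top\varphi(x)-w^\top\varphi(x')|\ge s\qquad(x\in X_1,\ x'\in X_2)
$$
has probability at least $1/2$.

For $w\in\mathcal G$, consider the function on $\mathbb R$ that equals $y(x)$ within distance $s/3$ of each projection $w^\top\varphi(x)$, and is zero elsewhere. Convolve it with a fixed smooth probability density rescaled to $[-s/3,s/3]$. The result $h_w$ is supported in $[-2,2]$, has $|h_w''|=O(s^{-2})$, and satisfies $h_w(w^\top\varphi(x))=y(x)$. Two integrations give
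$$
h_w(u)=\int_{-2}^2h_w''(-b)\operatorname{ReLU}(u+b)\,db.
$$

Define $a(w,b)=4h_w''(-b)/\mathbb P(\mathcal G)$ for $w\in\mathcal G$, and $a(w,b)=0$ otherwise. Then $|a|\le K$ for some $1\le K=O(s^{-2})$, and
$$
\mathbb E\big[a(w,b)\operatorname{ReLU}(w^\top\varphi(x)+b)\big]=y(x)\qquad(x\in X).
$$
All the lifted points have norm $\sqrt2$, so $\beta=\mathbb E\operatorname{ReLU}(w^\top\varphi(x)+b)$ does not depend on $x\in X$. Consider
$$
g(x)=\frac1m\sum_{k=1}^m\big(a(w_k,b_k)+K\big)\operatorname{ReLU}(w_k^\top\varphi(x)+b_k)-K\beta.
$$
Its output weights are nonnegative, and $\mathbb Eg(x)=y(x)$. Each summand lies in $[0,8K]$. Since $K^2=O(N^8d^2\gamma^{-4})$, Hoeffding's inequality gives $yg\ge1/2$ on all of $X$ with probability at least $1-1/N$, provided $C_0$ is large enough.

The output parameters of $g$ have norm $O(K)$. Multiplying them by $2\log(8N)$ gives loss at most $1/(8N)$. Each feature is at most $2+\sqrt2$ on the data, so the gradient of the loss is $4m$-Lipschitz. By (23), the loss falls below $(\log2)/(2N)$ within $O(mK^2N\log^2N)=O(m^3)$ steps. ∎
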